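# Beyond the Ambient Dimension: The Additive Error of Private Subspace Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private release of a spectral approximation of a Gram matrix whose rows come from an arbitrary known set of $m$ vectors in the unit ball of $\mathbb R^d$. With relative error $\gamma$, the optimal worst-case additive error under $(\varepsilon,\delta)$-differential privacy is $\varepsilon^{-1}\min\{\sqrt d,\sqrt{\log m}/\gamma\}$, up to factors polylogarithmic in $d/\gamma$ and $1/\delta$. The upper bound is attained in time polynomial in the domain size by an information-weighted power method. Earlier bounds for general domains grow polynomially with the dimension or with the number of rows.

As an application, we obtain the nearly optimal error $\tilde O(\sqrt s/(\gamma\varepsilon))$ for $s$-sparse rows. In contrast, rows of bounded $\ell_1$ norm require error $\Omega(d^{1/4}/\varepsilon)$.

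## 1 Introduction

The Gram matrix $M=\sum_a aa^\top$ of a dataset determines its principal components and all of its least-squares objectives. A *subspace embedding* preserves the quadratic form of $M$ up to a factor $1\pm\gamma$. Under differential privacy (DP) an additive term is unavoidable, so one asks for $\widehat M$ with

$$(1-\gamma)M-\Delta I\ \preceq\ \widehat M\ \preceq\ (1+\gamma)M+\Delta I. \tag{1}$$

Gaussian noise achieves $\Delta=\tilde O(\sqrt d/\varepsilon)$ (Dwork et al., 2014). This can swamp the whole spectrum when $d$ is large, as it is for categorical data. In such cases, however, the rows come from a known domain of size $m\ll 2^d$. For counting queries, a small domain is enough to make the cost of privacy polylogarithmic in the number of queries (Hardt and Rothblum, 2010). That theory does not resolve (1), which involves exponentially many queries. This leaves the following question.

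> *Does a small domain, with no further structure, remove the polynomial dependence on the dimension from private subspace embeddings?*

We show that it does. Let $\Delta^\star(d,m)$ be the least additive error attainable, with probability $0.9$, on every domain of at most $m$ points and for every dataset size. For $m\ge d^2$ and small $\gamma,\varepsilon,\delta$, we prove

$$\Delta^\star(d,m)\ \asymp\ \frac1\varepsilon\min\Big\{\sqrt d,\ \frac{\sqrt{\log m}}{\gamma}\Big\}, \tag{2}$$

up to a factor $\mathrm{polylog}(d/\gamma)\sqrt{\log(1/\delta)}$. The error does not depend on the number of rows or on the conditioning of $M$.

Our method builds on the *information weighting* of Chen, Li, Rakhlin and Simchi-Levi (2025). In private regression, they weight a covariate $\phi$ by $1/(1+b\|W\phi\|)$ for a scalar $b$, and they learn $W$ from statistics that carry the same kind of weights. The weight caps the sensitivity, and a trace bound shows that little information is lost. Their $W$ is a $d\times d$ matrix, and learning it costs a factor $\sqrt d$.

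We run this feedback loop with a *thin* matrix $W$, which sketches the directions in which the current approximation is wrong. The algorithm sees the data only through noisy matrix–vector products in which a row $u$ has weight

$$c(u)=\frac{1}{1+\|W^\top u\|^2/\theta}.$$

The weights change after every product, so the usual analysis of the power method does not apply. We replace it with an inequality for ordered matrix products (Lemma 4.1).

**Extension: local privacy.** Every statistic we use is a sum over rows, so the algorithm also runs without a trusted curator (Section 6).

### 1.1 Related work

Blocki et al. (2012) and Sheffet (2017) release Gram matrices through random projections. For the guarantee (1), this does not improve on $\sqrt d$. Das and Dasgupta (2025) study sparse private sketches. For $n$ rows from a general domain, the projection mechanism (Nikolov et al., 2013) has Frobenius error $\tilde O(\sqrt{n/\varepsilon}\,\log^{1/4}m)$. To our knowledge, the smaller of this and the Gaussian bound was the best known operator-norm guarantee for general domains. Ghazi et al. (2025) answer counting queries with relative error, and with additive error polynomial in the logarithm of the number of queries. For a net of quadratic forms that logarithm is at least linear in $d$.

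The edge vectors of a graph form one special domain, which has its own literature. Nearly linear additive error for cuts is attainable in polynomial time (Eliáš et al., 2026; Liu and Meng, 2026), and Fan et al. (2026) study the release of Laplacians. Our concern is domains with no combinatorial structure, and the optimal dependence on their size.

We borrow several other ideas.

- The noisy power method is due to Hardt and Roth (2013) and Hardt and Price (2014). Their dimension-free bounds assume incoherence.
- Gaussian sketches of matrix weights appear in Arora and Kale (2007). Dong et al. (2019) use such weights to down-weight outliers.
- Lemma 4.1 is inspired by the complex-interpolation proof of the multivariate Golden–Thompson inequality (Sutter et al., 2017).
- Ghazi et al. (2025) also approximate part of the data and recurse on the rest.
- Our outer loop is recursive preconditioning (Kapralov et al., 2014; Kamath et al., 2019).
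- The lower bounds combine fingerprinting (Dwork et al., 2015) with a block embedding as in Ghazi et al. (2024).

### 1.2 Application: sparse features

For $s$-sparse rows we obtain $\Delta=\tilde O(\sqrt s/(\gamma\varepsilon))$, which is optimal up to logarithms in high dimension. One release then supports every constrained least-squares problem and principal component analysis at every rank (Section 5). Sparsity cannot be relaxed to an $\ell_1$ bound, in contrast with private mean estimation.

## 2 Preliminaries

**Datasets.** A *domain* is a public set $\{a_1,\dots,a_m\}$ of nonzero vectors in the unit ball of $\mathbb R^d$. A dataset is a histogram $h\in\mathbb R^m_{\ge0}$ with $\|h\|_1\le n$, where $n$ is public. Its Gram matrix is $M(h)=\sum_ih_ia_ia_i^\top$. Two datasets are neighbors if $\|h-h'\|_1\le2$, which covers replacing a row.

**Definition 1.** A symmetric matrix $\widehat M$ is a *$(\gamma,\Delta)$-embedding* of $M$ if it satisfies (1).

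**Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(h)\in S]\le e^\varepsilon\Pr[\mathcal A(h')\in S]+\delta$ for all neighbors $h,h'$ and all events $S$. Throughout, $\varepsilon\in(0,1]$ and $\delta,\gamma,\beta\in(0,1/2]$.

We use three facts about zero-concentrated DP (zCDP; Bun and Steinke, 2016).

1. Adding standard Gaussian noise to a statistic of Euclidean sensitivity $b$ is $(b^2/2)$-zCDP.
2. The zCDP parameters add under adaptive composition.
3. $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Hence $\rho=\varepsilon^2/(16\log(1/\delta))$ suffices for $(\varepsilon,\delta)$-DP.

**Miscellaneous notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\circ$ for the entrywise product. The notation $\pm E\preceq Q$ means $-Q\preceq E\preceq Q$. Running times count real arithmetic operations.

## 3 Motivating Examples

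### 3.1 Case study: categorical data

Suppose each record has $s=O(1)$ attributes with $d/s$ levels each, and is one-hot encoded as a unit vector. If every level occurs $q$ times, then $n=qd/s$. Also $\|M\|\le q$, because $M$ is entrywise nonnegative with row sums $q$.

For constant $\varepsilon$, both earlier operator-norm bounds exceed $q$ whenever $q\ll\sqrt d$. They then guarantee nothing better than the output $\widehat M=0$. But $\log m\le s\log d$, so (2) is informative as soon as $q$ is polylogarithmic in $d$.

### 3.2 Why the power method needs weights

The following discussion is informal. Let $A=\sum_iw_iu_iu_i^\top\preceq I$, where the $u_i$ are unit vectors. The sensitivity of $Ag$ to $w_i$ is $|\langle u_i,g\rangle|$. For a standard Gaussian $g$ this is of order one, although $\|g\|\approx\sqrt d$.

To find an error in a single direction, the power method must amplify that direction by a polynomial factor. Rows aligned with it then become very sensitive. Such rows are few, because $\sum_iw_i\langle u_i,x\rangle^2\le\|x\|^2$ for the amplified component $x$. Information weights set these rows aside for a later stage.

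## 4 Information-Weighted Subspace Embeddings

The analysis rests on the following lemma, which bounds a sum of matrices through their ordered products. Given symmetric matrices $E_1,\dots,E_K$ and an integer $J\ge2$, put $\eta=K^{-1/2}$ and define

$$G_{t,0}=I,\qquad G_{0,j}=0,\qquad G_{t,j}=G_{t-1,j}+\eta E_tG_{t-1,j-1}\quad(1\le j\le J).$$

**Lemma 4.1.** Suppose that $\|E_t\|\le1$ for all $t$, and that $\|G_{t,j}\|\le2^{J-1}/\sqrt K$ for all $0\le t\le K$ and $0\le j\le J$. Then $\big\|\frac1K\sum_tE_t\big\|\le 3J/\sqrt K$.

The proof is in Appendix A. The recursion applies $E_t$ only to the iterates of time $t-1$, so the weights inside $E_t$ need to suit only those iterates.

### 4.1 The private algorithm

The algorithm has two steps.

- Step 1: Approximate a normalized Gram matrix in operator norm.
- Step 2: Learn the normalization, which turns this into relative error.

**Step 1: The normalized problem.** Let $u_1,\dots,u_m$ be public unit vectors and write $A(w)=\sum_iw_iu_iu_i^\top$. The input $w\ge0$ is private. It has *sensitivity* $\ell$ if $\|w-w'\|_1\le\ell$ on neighboring datasets.

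In round $t$ we choose public weights $c_t\in[0,1]^m$ and a public guess $v_t\ge0$. They define the secret error matrix

$$E_t=A\big(c_t\circ(w-v_t)\big).$$

A *probe* for $E_1,\dots,E_t$ is the array of vectors

$$g_{r,0}=\xi,\qquad g_{0,j}=0,\qquad g_{r,j}=g_{r-1,j}+\eta\,\big[E_r\,g_{r-1,j-1}+\xi_{r,j}\big], \tag{3}$$

for $r\le t$ and $1\le j\le J$. Here $\xi$ and the $\xi_{r,j}$ are independent $N(0,I_d)$ vectors.

We compute a *batch* of $k$ probes privately as follows. At time $r$, let $X\in\mathbb R^{d\times kJ}$ collect the vectors $g_{r-1,j}$ with $j<J$ from all $k$ probes. Release

$$\sum_iw_i\,\kappa_i\,c_{r,i}\,u_iu_i^\top X+\Xi,\qquad \kappa_i=\min\Big\{1,\frac{R}{c_{r,i}\|X^\top u_i\|}\Big\}, \tag{4}$$

where $\Xi$ has independent standard Gaussian entries. Subtract the public matrix $A(c_r\circ v_r)X$ and use the resulting columns as the brackets in (3). The clipping factors $\kappa_i$ make privacy unconditional. With high probability they all equal one.

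> **Algorithm 1: Subroutine Peel**
>
> *Input:* private $w$, a public bound $D>0$, integers $J,K$, and $L\ge\log(m+1)$.
>
> Set $\theta=30(J+1)$, $k=\lceil10^6L\rceil$, $R=\sqrt{3k\theta}$ and $\alpha=\frac12\sqrt{kL/K}$.
>
> Let $\mathcal P$ be the set of distributions $p$ on $\{0,\dots,m\}$ with $D\sum_{i\ge1}p_iu_iu_i^\top\preceq I$. Let $p_0$ be uniform on $\{0,\dots,m\}$.
>
> For $t=1,\dots,K$:
>
> 1. Compute two fresh batches of $k$ probes for $E_1,\dots,E_{t-1}$.
> 2. Let $W_t$ have as columns the vectors $g_{t-1,j}/\sqrt k$, $0\le j\le J$, of the first batch. Set $c_{t,i}=1/(1+\|W_t^\top u_i\|^2/\theta)$.
> 3. Set $\hat\tau_{t,0}=0$. For $i\ge1$, let $\hat\tau_{t,i}$ be the average over the second batch of $\frac{c_{t,i}}{2\theta}\sum_{j=1}^J\langle u_i,g_{t-1,j}\rangle\langle u_i,g_{t-1,j-1}\rangle$.
> 4. Set $p_t=\arg\max_{p\in\mathcal P}\{\alpha\langle\hat\tau_t,p\rangle-\mathrm{KL}(p\|p_{t-1})\}$, and $v_{t,i}=Dp_{t,i}$ for $i\ge1$.
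>
> *Output:* $\bar c=\frac1K\sum_tc_t$ and $\bar v=\frac1K\sum_tc_t\circ v_t$.

The subroutine approximates a publicly specified part of the data, and leaves a remainder whose mass bound is halved.

**Proposition 4.2.** Algorithm 1 is $\frac32K^2k\theta\ell^2$-zCDP. Suppose that $A(w)\preceq I$, $\|w\|_1\le D\le d$ and $4^J\ge36(J+1)dK$. Then, with probability at least $1-5mK^2e^{-L}$:

(a) $\|A(\bar c\circ w)-A(\bar v)\|\le3J/\sqrt K$;

(b) $\|(1-\bar c)\circ w\|_1\le D/2$.

Repeating the subroutine on the remainder solves the normalized problem. Write

$$\Lambda(\gamma,\beta)=\log^5(2d/\gamma)\,\sqrt{\log\frac{2md}{\gamma\beta}}.$$

**Proposition 4.3.** There is an $O(\ell^2\Lambda(\gamma,\beta)^2/\gamma^4)$-zCDP algorithm that outputs $v\ge0$ with the following guarantee. If $A(w)\preceq I$, then $\|A(v)-A(w)\|\le\gamma$ with probability at least $1-\beta$.

**Step 2: Learning the normalization.** For a public $H\succ0$, let $b_i=\|H^{-1/2}a_i\|^2$. Define $\mathsf{Est}(H,\gamma,\beta)$ as follows: apply Proposition 4.3 with $u_i=H^{-1/2}a_i/\sqrt{b_i}$ and $w_i=b_ih_i$, and return $\hat h_i=v_i/b_i$.

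> **Algorithm 2: Information-Weighted Embedding**
>
> *Input:* private $h$, and parameters $\gamma,\beta,\lambda$.
>
> 1. Put $\lambda_\nu=2^\nu\lambda$. Let $\nu_0\ge0$ be least with $\lambda_{\nu_0}\ge n$, and set $H_{\nu_0}=2\lambda_{\nu_0}I$.
> 2. For $\nu=\nu_0,\dots,1$, compute $\hat h=\mathsf{Est}(H_\nu,\frac18,2^{-\nu-1}\beta)$ and set $H_{\nu-1}=M(\hat h)+\frac18H_\nu+\lambda_{\nu-1}I$.
>
> *Output:* $\hat h=\mathsf{Est}(H_0,\gamma/2,\beta/2)$.

**Theorem 4.4.** For every domain of size $m$, Algorithm 2 with a suitable $\lambda$ is $(\varepsilon,\delta)$-DP and runs in time $\mathrm{poly}(m,d,1/\gamma,\log(n/\beta))$. With probability at least $1-\beta$, the matrix $M(\hat h)$ is a $(\gamma,\Delta)$-embedding of $M(h)$, where

$$\Delta=O\!\left(\frac{\log^5(2d/\gamma)}{\gamma\varepsilon}\sqrt{\log\frac{2md}{\gamma\beta}\cdot\log\frac1\delta}\right).$$

The proofs are in Appendix B.

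**Implications.** The output is a weighted synthetic dataset on the original domain. If a bound $\|M\|\le q$ is known, optimizing $\gamma$ (or returning $0$ when $q$ is small) gives

$$\|\widehat M-M\|\le\tilde O\big(\sqrt{q/\varepsilon}\,\log^{1/4}m\big).$$

This is the rate of the projection mechanism with $n$ replaced by the operator norm, which can be $d$ times smaller even for unit rows.

### 4.2 Statistical optimality

The lower bound applies to any algorithm that outputs a symmetric matrix, whatever its running time.

**Theorem 4.5.** Let $\gamma\le1/40$ and $\varepsilon\le1/36$. Let $s\ge1$ and $1\le B\le\gamma^{-2}$ be integers, and let $\delta\le\varepsilon/\sqrt s$. There is a domain of $B2^s$ unit vectors in $\mathbb R^{1+Bs}$, each $(s+1)$-sparse, with the following property. Every $(\varepsilon,\delta)$-DP algorithm that outputs a $(\gamma,\Delta)$-embedding of each dataset with probability at least $0.9$ has $\Delta=\Omega(\sqrt{Bs}/\varepsilon)$.

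**Corollary 4.6 (Minimax optimality).** The characterization (2) holds whenever $d\ge2$, $m\ge d^2$, $\gamma\le1/40$, $\varepsilon\le1/36$ and $\delta\le\varepsilon/\sqrt d$.

Both are proved in Appendix C. We leave open the exact logarithmic factors, and the optimal error for each individual domain.

## 5 Application: Sparse Rows

Here a dataset consists of $n$ rows, and neighbors differ in one row.

**Corollary 5.1.** For $s$-sparse rows in the unit ball, a $(\gamma,\Delta)$-embedding with

$$\Delta=\frac{\sqrt s}{\gamma\varepsilon}\,\mathrm{polylog}\frac{nd}{\gamma\beta\delta}$$

can be released under $(\varepsilon,\delta)$-DP with probability at least $1-\beta$. The running time is polynomial for each fixed $s$.

By Theorem 4.5, this is optimal up to logarithms when $s\ge2$ and $d\ge s/\gamma^2$.

**Least squares.** Let the rows be pairs $(\phi,y)$. The total squared loss of a parameter $\vartheta$ is $\mathcal L(\vartheta)=z^\top Mz$ with $z=(\vartheta,-1)$. For a nonempty closed set $\Theta$, let $\hat\vartheta$ minimize $z^\top(\widehat M+\Delta I)z$ over $\Theta$. Applying (1) twice gives

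$$(1-\gamma)\,\mathcal L(\hat\vartheta)\le\min_{\vartheta\in\Theta}\big\{(1+\gamma)\mathcal L(\vartheta)+2\Delta(1+\|\vartheta\|^2)\big\}.$$

This holds for all $\Theta$ at once.

**Principal components.** Similarly, for every rank $k$, the projection $\widehat P$ onto the top $k$ eigenvectors of $\widehat M$ satisfies

$$\operatorname{tr}(\widehat PM)\ge(1-2\gamma)\sum_{j\le k}\lambda_j(M)-2k\Delta.$$

**Bounded $\ell_1$ norm is not enough.** For mean estimation, the projection mechanism needs only a domain of small Gaussian width, such as the $\ell_1$ ball. No such relaxation of Theorem 4.4 is possible.

**Proposition 5.2.** Let $d=s^2+s$, $\gamma\le10^{-3}$, $\varepsilon\le1/36$ and $\delta\le\varepsilon/\sqrt s$. Suppose an $(\varepsilon,\delta)$-DP algorithm outputs a $(\gamma,\Delta)$-embedding with probability at least $0.9$ for every dataset in the unit $\ell_1$ ball. Then $\Delta=\Omega(d^{1/4}/\varepsilon)$.

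## 6 Extension: Local Privacy

In the fully interactive local model, each of $n$ users holds one row and may send several messages. The messages of each user, taken together, must be $(\varepsilon,\delta)$-DP.

**Theorem 6.1.** In this model, Theorem 4.4 holds with $\Delta$ multiplied by $\sqrt n$.

For the empirical second moment $M/n$, the additive error is therefore $\tilde O(\sqrt{\log m}/(\gamma\varepsilon\sqrt n))$. Perturbing each outer product directly gives $\tilde O(\sqrt d/(\varepsilon\sqrt n))$.

## A Technical Tools

### A.1 Concentration

**Lemma A.1.** Let $Z$ be a centered Gaussian vector with $\mathbb E\|Z\|^2\le\sigma^2$, and let $Q$ be symmetric with $\|Q\|\le1$. Let $\zeta$ be the average of $k$ independent copies of $Z^\top QZ-\mathbb E[Z^\top QZ]$. Then

$$\mathbb Ee^{b\zeta}\le e^{2b^2\sigma^4/k}\quad\text{for }|b|\sigma^2\le k/4,\qquad\text{and}\qquad\Pr[|\zeta|>\sigma^2/2]\le2e^{-k/32}.$$

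*Proof.* After diagonalizing, $Z^\top QZ$ is distributed as $\sum_l\mu_l\chi_l^2$, with independent standard Gaussians $\chi_l$ and $\sum_l|\mu_l|\le\sigma^2$. The first claim follows from $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$. The second is the Chernoff bound with $b=\pm k/(8\sigma^2)$. ∎

### A.2 Proof of Lemma 4.1

Let $\Gamma=2^{J-1}/\sqrt K$, and let $P_t(z)=\sum_{j=0}^Jz^jG_{t,j}$ for complex $z$. Then $P_0=I$ and

$$P_t(z)=(I+z\eta E_t)P_{t-1}(z)-z^{J+1}\eta E_tG_{t-1,J}.$$

Let $y$ be real with $|y|\le1/2$. Since $E_t$ is symmetric, $\|I+iy\eta E_t\|\le\sqrt{1+y^2/K}\le e^{y^2/(2K)}$. Unrolling the recursion gives

$$\|P_K(iy)\|\le e^{y^2/2}\big(1+\sqrt K\,\Gamma\,|y|^{J+1}\big)\le e^{y^2/2}(1+y^2)\le e^{3y^2/2}.$$

Fix a real unit vector $x$ and put $f(z)=e^{3z^2/2}\,x^\top P_K(z)x$. Consider the half-disc $\{|z|\le1/2,\ \operatorname{Re}z\ge0\}$. On its diameter, $|f|\le1$. On its arc, $\|P_K(z)\|\le2\Gamma$, so $|f|\le2e^{3/8}\Gamma\le3\cdot2^{J-1}\le e^J$.

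The bounded harmonic function $\frac2\pi\arg\frac{1+2iz}{1-2iz}$ equals $0$ on the diameter and $1$ on the arc. The maximum principle for the subharmonic function $\log|f|$ therefore gives

$$\log|f(r)|\le\frac{4J}{\pi}\arctan(2r)\le3Jr\qquad(0<r<1/2).$$

We have $f(0)=1$ and $f'(0)=x^\top G_{K,1}x=\eta\sum_tx^\top E_tx$. Letting $r\downarrow0$ yields $f'(0)\le3J$. The same argument for $f(-z)$ yields $f'(0)\ge-3J$. Divide by $\sqrt K$ and take the supremum over $x$. ∎

### A.3 Moments of a probe

Fix symmetric matrices $E_1,\dots,E_K$. For a probe (3), define

$$\Sigma_t=\sum_{j=0}^J\mathbb E[g_{t,j}g_{t,j}^\top],\qquad Y_t=\sum_{j=1}^J\mathbb E[g_{t,j}g_{t,j-1}^\top],\qquad S_t=\Sigma_t-(1+Jt/K)I.$$

These are deterministic functions of $E_1,\dots,E_t$. When the $E_r$ are random, we evaluate these functions at the realized matrices.

**Lemma A.2.** We have $S_0=0$, $S_t\succeq\sum_{j=1}^JG_{t,j}G_{t,j}^\top$, and

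$$\operatorname{tr}S_t-\operatorname{tr}S_{t-1}\le2\eta\operatorname{tr}(E_tY_{t-1})+\eta^2\operatorname{tr}(E_t^2\Sigma_{t-1}).$$

*Proof.* By induction, for $j\ge1$ the vector $g_{t,j}$ is the sum of three terms: $\eta\sum_{r\le t}\xi_{r,j}$, the vector $G_{t,j}\xi$, and a linear function of $\{\xi_{r,j'}:1\le j'<j\}$. These terms are independent, and the first has covariance $(t/K)I$. This proves the first two claims.

For the last claim, (3) gives

$$\mathbb E\|g_{t,j}\|^2=\mathbb E\|g_{t-1,j}\|^2+2\eta\,\mathbb E[g_{t-1,j}^\top E_tg_{t-1,j-1}]+\eta^2\mathbb E\|E_tg_{t-1,j-1}\|^2+d/K.$$

Sum over $1\le j\le J$. The term $Jd/K$ is cancelled by the multiple of $I$ in the definition of $S_t$. ∎

## B Proofs from Section 4.1

### B.1 Proof of Proposition 4.2

**Privacy guarantee.** The data enter only through (4). There $X$, $c_r$ and $\kappa$ are functions of earlier releases and independent randomness. Since $\|\kappa_ic_{r,i}u_iu_i^\top X\|_F\le R$, each release has sensitivity at most $\ell R$. There are $\sum_t2(t-1)\le K^2$ releases, so the total cost is at most $K^2\ell^2R^2/2=\frac32K^2k\theta\ell^2$.

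**Utility guarantee.** We first analyze the *ideal* process, which uses the same randomness but sets every $\kappa_i=1$. In this process, conditionally on everything that precedes it, a batch in round $t$ consists of $k$ independent probes for $E_1,\dots,E_{t-1}$.

Each $E_t$ is the difference of two PSD matrices that are at most $I$ and have trace at most $D$. Hence

$$\|E_t\|\le1,\qquad\|E_t\|_F^2\le2D. \tag{5}$$

*Step 1: No clipping occurs.* Put $\sigma_{r,i}^2=u_i^\top\Sigma_ru_i$. Let $\mathcal G$ be the event that, for every batch, every time $r$ computed in that batch, and every $i$,

$$\frac1k\sum_{\text{probes}}\ \sum_{j=0}^J\langle u_i,g_{r,j}\rangle^2\in\big[\tfrac12\sigma_{r,i}^2,\ \tfrac32\sigma_{r,i}^2\big]. \tag{6}$$

There are at most $2K^2m$ such conditions. Lemma A.1 with $Q=I$ gives $\Pr[\mathcal G^c]\le4K^2me^{-L}$.

Since $c_{t,i}\|W_t^\top u_i\|^2\le\theta$, on $\mathcal G$ we have

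$$c_{t,i}\,\sigma_{t-1,i}^2\le2\theta\quad\text{for all }i \tag{7}$$

in every round $t$. By (6) and (7), every release (4) then satisfies

$$c_{r,i}^2\|X^\top u_i\|^2\le c_{r,i}\cdot\tfrac32k\sigma_{r-1,i}^2\le R^2.$$

By induction over the releases, the real and ideal processes coincide on $\mathcal G$.

*Step 2: The guesses keep the drift small.* Let $p^\star=(1-\|w\|_1/D,\ w/D)$, which lies in $\mathcal P$. Define

$$\tau_{t,0}=0,\qquad\tau_{t,i}=\frac{c_{t,i}}{2\theta}\,u_i^\top Y_{t-1}u_i,\qquad\zeta_t=\hat\tau_t-\tau_t.$$

Then

$$\operatorname{tr}(E_tY_{t-1})=2\theta D\,\langle\tau_t,\,p^\star-p_t\rangle. \tag{8}$$

The convex set $\mathcal P$ contains a strictly positive distribution, so each $p_t$ is strictly positive. First-order optimality of $p_t$ gives

$$\alpha\langle\hat\tau_t,p^\star-p_t\rangle\le\mathrm{KL}(p^\star\|p_{t-1})-\mathrm{KL}(p^\star\|p_t)-\mathrm{KL}(p_t\|p_{t-1}). \tag{9}$$

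Let $I_t$ be the indicator that (7) holds in round $t$. Both $I_t$ and $p_{t-1}$ are determined before the second batch of that round. Put

$$V_t=\sum_{i=0}^mp_{t-1,i}\exp\big(\alpha I_t(\zeta_{t,i}-\langle\zeta_t,p^\star\rangle)\big).$$

When $I_t=1$, the Gibbs variational inequality gives

$$\alpha\langle\zeta_t,p_t-p^\star\rangle\le\mathrm{KL}(p_t\|p_{t-1})+\log V_t. \tag{10}$$

Condition on everything before the second batch of round $t$, and suppose $I_t=1$. Apply Lemma A.1 to $Z=\sqrt{c_{t,i}/(2\theta)}\,(\langle u_i,g_{t-1,j}\rangle)_{j=0}^J$, with $Q$ equal to half the adjacency matrix of a path. By (7) we may take $\sigma^2=1$, so

$$\mathbb Ee^{b\zeta_{t,i}}\le e^{2b^2/k}\qquad\text{for }|b|\le k/4.$$

By Jensen's inequality the same bound holds for $\langle\zeta_t,p^\star\rangle$. Since $\alpha\le k/8$, Cauchy–Schwarz gives $\mathbb EV_t\le e^{8\alpha^2/k}=e^{2L/K}$. This also holds when $I_t=0$.

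Thus $\prod_{r\le t}(V_re^{-2L/K})$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$ we have $\sum_{r\le t}\log V_r\le3L$ for all $t\le K$. From now on, assume this event and $\mathcal G$.

Add (9) and (10), sum over the rounds, and use $\mathrm{KL}(p^\star\|p_0)\le\log(m+1)\le L$. For every $t\le K$,

$$\sum_{r\le t}\langle\tau_r,p^\star-p_r\rangle\le\frac{4L}{\alpha}=8\sqrt{KL/k}. \tag{11}$$

*Step 3: The probes stay small.* By (5) and $\Sigma_{t-1}\preceq(J+1)I+S_{t-1}$,

$$\operatorname{tr}(E_t^2\Sigma_{t-1})\le2(J+1)D+\operatorname{tr}S_{t-1}.$$

Sum the inequality of Lemma A.2, and substitute (8) and (11):

$$\operatorname{tr}S_t\le32\theta D\sqrt{L/k}+2(J+1)D+\frac1K\sum_{r<t}\operatorname{tr}S_r\le3(J+1)D+\frac1K\sum_{r<t}\operatorname{tr}S_r.$$

By induction,

$$\operatorname{tr}S_t\le3(J+1)D\,(1+1/K)^t\le9(J+1)D. \tag{12}$$

*Step 4: Conclusion.* For $j\ge1$, Lemma A.2, (12) and the assumption on $J$ give

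$$\|G_{t,j}\|\le3\sqrt{(J+1)d}\le2^{J-1}/\sqrt K.$$

The same bound holds for $G_{t,0}=I$. Since $\frac1K\sum_tE_t=A(\bar c\circ w)-A(\bar v)$, Lemma 4.1 proves (a).

For (b), use $1-c_{t,i}\le\|W_t^\top u_i\|^2/\theta$, followed by (6), $A(w)\preceq I$ and (12):

$$\sum_iw_i(1-c_{t,i})\le\frac3{2\theta}\operatorname{tr}\big(A(w)\Sigma_{t-1}\big)\le\frac3{2\theta}\big((J+1)D+\operatorname{tr}S_{t-1}\big)\le\frac D2.$$

Averaging over $t$ proves (b). ∎

**Running time.** The only nontrivial computation is line 4, which maximizes a strongly concave function under one linear matrix inequality. Applying (9) with an interior point of $\mathcal P$ in place of $p^\star$ shows that, on $\mathcal G$, the coordinates of $p_t$ are at least $e^{-\mathrm{poly}}$. The ellipsoid method therefore finds a feasible point with inverse-polynomial relative error in every coordinate, in polynomial time. This adds an arbitrarily small inverse-polynomial term to (9), which the slack in (12) absorbs. Privacy does not depend on the solver.

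### B.2 Proof of Proposition 4.3

Set

$$J=\lceil2\log_2(d/\gamma)\rceil+40,\qquad K=\lceil36J^4/\gamma^2\rceil,\qquad L=\log(5mK^2J/\beta).$$

Then $2^J\ge d/\gamma^2$ and $2^J\ge36\cdot37\,(J+1)J^4$. Hence $4^J\ge36(J+1)dK$.

Initially $\|w\|_1=\operatorname{tr}A(w)\le d$. Run Algorithm 1 a total of $J$ times, starting from $D=d$. After each run, replace $w$ by $(1-\bar c)\circ w$ and $D$ by $D/2$. Output the sum $v$ of the vectors $\bar v$.

Multiplying by a public vector in $[0,1]^m$ does not increase the sensitivity, and it preserves $A(w)\preceq I$. So with probability at least $1-\beta$, the conclusions of Proposition 4.2 hold in every run. The last remainder then has mass at most $d2^{-J}$, and the total error is at most

$$3J^2/\sqrt K+d2^{-J}\le\gamma.$$

The privacy cost is $\frac32JK^2k\theta\ell^2=O(J^{10}L\ell^2/\gamma^4)$, which is $O(\ell^2\Lambda(\gamma,\beta)^2/\gamma^4)$. ∎

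### B.3 Proof of Theorem 4.4

Write $M=M(h)$. Inside $\mathsf{Est}(H,\gamma',\beta')$ we have $A(w)=H^{-1/2}MH^{-1/2}$. So if $M\preceq H$, then $\pm(M(\hat h)-M)\preceq\gamma'H$ with probability at least $1-\beta'$. The failure probabilities in Algorithm 2 sum to at most $\beta$.

**Utility guarantee.** We show by downward induction that

$$M+\lambda_\nu I\preceq H_\nu\preceq2(M+\lambda_\nu I).$$

This holds at $\nu_0$ because $M\preceq nI$. If it holds at $\nu\ge1$ and the call succeeds, then

$$M+\lambda_{\nu-1}I\preceq H_{\nu-1}\preceq M+\tfrac14H_\nu+\lambda_{\nu-1}I\preceq\tfrac32M+2\lambda_{\nu-1}I.$$

The final call gives $\pm(M(\hat h)-M)\preceq\frac\gamma2H_0\preceq\gamma M+\gamma\lambda I$. So $\Delta=\gamma\lambda$.

**Privacy guarantee.** Since $\hat h\ge0$, we have $H_\nu\succeq\lambda_\nu I$ whether or not the calls succeed. The call at level $\nu$ therefore has sensitivity $\ell\le2/\lambda_\nu$. Its value of $\Lambda^2$ is $O((\nu+1)\Lambda(\gamma,\beta)^2)$. The total cost is

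$$O\Big(\frac{\Lambda(\gamma,\beta)^2}{\gamma^4\lambda^2}\sum_{\nu\ge0}(\nu+1)4^{-\nu}\Big).$$

This is at most $\rho$ for $\lambda=C\Lambda(\gamma,\beta)/(\gamma^2\sqrt\rho)$, where $C$ is a large absolute constant. Take $\rho=\varepsilon^2/(16\log(1/\delta))$. ∎

## C Proofs of the Lower Bounds

We use a standard fingerprinting bound, and include its proof.

**Lemma C.1.** Let $\varepsilon\le1/36$, $\delta\le\varepsilon/\sqrt s$ and $N=\lfloor\sqrt s/(36\varepsilon)\rfloor$. Draw $\mu$ uniformly from $[-1,1]^s$. Given $\mu$, draw $x_1,\dots,x_N\in\{\pm1\}^s$ with mean $\mu$ and all entries independent, and let $\bar x$ be their average. Then every $(\varepsilon,\delta)$-DP output $f\in[-1,1]^s$ satisfies $\mathbb E\|f-\bar x\|_1\ge s/4$.

*Proof.* Let $F_j(\mu)=\mathbb E[f_j\mid\mu]$. Differentiating the likelihood gives

$$\mathbb E\Big[f_j\sum_l(x_{lj}-\mu_j)\,\Big|\,\mu\Big]=(1-\mu_j^2)\,\partial_jF_j(\mu).$$

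Integrating by parts and summing over $j$, we get $\sum_l\mathbb E\langle f,x_l-\mu\rangle=2\,\mathbb E\langle f,\mu\rangle$.

Fix $l$, and let $f'$ be the output when $x_l$ is resampled. Put $Z=\langle f,x_l-\mu\rangle$ and $Z'=\langle f',x_l-\mu\rangle$. Then $|Z|,|Z'|\le2s$, $\mathbb EZ'=0$ and $\mathbb EZ'^2\le s$. Integrating the DP inequality over the tails of the positive and negative parts gives

$$\mathbb EZ\le\tfrac12(e^\varepsilon-e^{-\varepsilon})\,\mathbb E|Z'|+4s\delta\le6\varepsilon\sqrt s.$$

Hence $\mathbb E\langle f,\mu\rangle\le3N\varepsilon\sqrt s\le s/12$. Since $\mathbb E\langle\bar x,\mu\rangle=s/3$, we conclude that $\mathbb E\|f-\bar x\|_1\ge\mathbb E\langle\bar x-f,\mu\rangle\ge s/4$. ∎

**Independent blocks.** Draw $B$ independent copies of this experiment, and let $\bar X\in[-1,1]^{B\times s}$ collect their averages. Let $\widehat X$ be any $(\varepsilon,\delta)$-DP estimate of $\bar X$, and let $\mathcal E$ be an event of probability at least $1-p$, where $p<1/8$.

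Clip $\widehat X$ entrywise to $[-1,1]$, which can only reduce its error. By Lemma C.1 applied to each block, the clipped estimate has expected entrywise $\ell_1$ error at least $Bs/4$. This error never exceeds $2Bs$, so it is at least $(\frac14-2p)Bs$ for some outcome in $\mathcal E$. For that outcome,

$$\|\widehat X-\bar X\|_F\ge(\tfrac14-2p)\sqrt{Bs}. \tag{13}$$

We also use the Cauchy–Schwarz inequality in the form

$$\pm E\preceq Q\quad\Longrightarrow\quad(y^\top Ez)^2\le(y^\top Qy)(z^\top Qz). \tag{14}$$

### C.1 Proof of Theorem 4.5

Encode a point $x\in\{\pm1\}^s$ of block $b$ as the row $\frac1{\sqrt2}(1,\ e_b\otimes x/\sqrt s)$. The resulting Gram matrix $M$ has three relevant parts.

- The first diagonal entry is $BN/2$.
- The rest of the first column is $\frac N{2\sqrt s}\bar X$, read as a vector.
- The remaining principal submatrix is block diagonal, with norm at most $N/2$.

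Define $\widehat X$ from the first column of $\widehat M$ in the same way. Apply (13) with $p=0.1$, and (14) with $E=\widehat M-M$ and $Q=\gamma M+\Delta I$. This gives

$$\frac{BN^2}{1600}\le\Big(\frac{\gamma BN}2+\Delta\Big)\Big(\frac{\gamma N}2+\Delta\Big).$$

Write $\Delta=cN\sqrt B$. Since $\gamma\sqrt B\le1$, we get $1/1600\le\gamma^2/4+c+c^2$. As $\gamma\le1/40$, this forces $c\ge1/3200$. Finally, $N\ge\sqrt s/(72\varepsilon)$. ∎

### C.2 Proof of Corollary 4.6

The upper bounds are Theorem 4.4 and the Gaussian mechanism. The latter has operator-norm error $O(\sqrt{d\log(1/\delta)}/\varepsilon)$ with probability at least $0.9$.

For the lower bound, apply Theorem 4.5 with

$$s=\min\{\lfloor\tfrac12\log_2m\rfloor,\ d-1\},\qquad B=\lfloor\min\{\gamma^{-2},\ (d-1)/s\}\rfloor.$$

Then $1+Bs\le d$ and $B2^s\le d\sqrt m\le m$. Moreover, $Bs=\Omega(\min\{d,\gamma^{-2}\log m\})$. ∎

### C.3 Proof of Proposition 5.2

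Take $B=s^2$, and encode a point $x$ of block $b$ as $\frac12(e_b,\ x/s)$. This vector has unit $\ell_1$ norm. The upper-left block of $M$ is $\frac N4I_B$, and the off-diagonal block is $\frac N{4s}\bar X$.

The lower-right block is $\frac N4T$, where $T$ is the average of $xx^\top$ over all rows. The matrix $T$ averages $B$ independent matrices with mean $I$ and entries in $[-1,1]$. Hence $\mathbb E\|T-I\|_F^2\le s^2/B=1$, and $\|T\|\le11$ with probability at least $0.99$.

Suppose this holds and the algorithm succeeds. By (14), the off-diagonal block of $\widehat M-M$ has operator norm at most $3\gamma N+\Delta$. Its rank is at most $s$. So (13) with $p=0.11$ gives

$$\sqrt s\,(3\gamma N+\Delta)\ge\frac N{4s}\cdot0.03\sqrt{Bs}=0.0075\,N\sqrt s.$$

Since $\gamma\le10^{-3}$, we obtain $\Delta\ge0.0045\,N=\Omega(d^{1/4}/\varepsilon)$. ∎

## D Proofs from Sections 5 and 6

### D.1 Proof of Corollary 5.1

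Round every entry toward zero to a multiple of $1/(ns)$, and discard zero rows. Each row stays in the unit ball and moves by at most $1/n$. So $M$ moves by at most $2$ in operator norm. The rounded rows lie in a public domain of size at most $(d(2ns+1))^s$. Apply Theorem 4.4 to this domain. The rounding increases $\Delta$ by at most $4$. ∎

### D.2 Proof of Theorem 6.1

The sum in (4) has one term per user, which that user can compute from their row and the public transcript. Each user adds $N(0,1/n)$ noise to every entry of their term. The sum of the messages then has exactly the law of (4), so the utility analysis is unchanged.

For a single user, the sensitivity is the same and the noise variance is $n$ times smaller. The zCDP parameter is therefore multiplied by $n$. Multiplying $\lambda$ by $\sqrt n$ restores it. ∎
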